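# Streaming $\ell_p$ Regression Below the Size of a Flow Sparsifier

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the memory needed to estimate $\min_{Ax=b}\|x\|_p$ within a factor $1+\varepsilon$ when the columns of $A\in\mathbb R^{n\times d}$ arrive in a stream. Let $q=p/(p-1)$. Chakrabarti, Jiang, Woodruff and Yasuda (ICLR 2025) gave an algorithm using $\tilde O(n^{q/2+1}/\varepsilon^2)$ bits for $1<p<2$ and $\tilde O(n^2/\varepsilon^2)$ bits for $p>2$. We improve these bounds for every finite $p$ in both ranges.

For $1<p<2$ we use $\tilde O(n^{q/2+1}/\varepsilon^{\theta}+n^{q/2}/\varepsilon^2)$ bits, where $\theta=2-2\lfloor q/2\rfloor/q<3/2$. For $\varepsilon\le1/\mathrm{polylog}\,n$ we prove a lower bound of $\tilde\Omega(n^{q/2+1})$, which rises to $\tilde\Omega(n^{q/2+1}/\varepsilon)$ unless $q$ is an even integer. For $2<p<\infty$ we show that the space complexity is $\tilde\Theta(n^2/\varepsilon+n/\varepsilon^2)$, and for $p=\infty$ that it is $\tilde\Theta(n^2/\varepsilon^2)$. Finally, outputting a $\beta$-approximate solution takes $d/\beta^{\max\{2,q\}}$ bits up to $\mathrm{poly}(n,\log d)$ factors, which answers a question from the same paper.

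## 1 Introduction

A linear system with more unknowns than equations usually has many solutions, and a standard way to choose one is to minimize a norm:
$$\mathrm{cost}(A,b):=\min_{Ax=b}\|x\|_p .\tag{1}$$
This covers basis pursuit, minimum norm interpolation and, for incidence matrices, $\ell_p$ flows. Chakrabarti et al. (2025) introduced the following streaming version.

**Definition 1.1** (Column-arrival stream). The columns $a_1,\dots,a_d\in\mathbb Z^n$ of $A$ and the vector $b\in\mathbb Z^n$ are presented once, in any order. Here $n\le d$, and all entries are bounded by $\mathrm{poly}(d)$. The *space* of an algorithm is the number of bits it carries from one update to the next.

For cost estimation, a diagonal capacity matrix $C$ is handled by replacing $A$ with $AC$. Throughout, $p$ is fixed, $q=p/(p-1)$ and $r=\max\{1,q/2\}$. Constants may depend on $p$, and $\tilde O,\tilde\Omega$ hide powers of $\log(d/\varepsilon)$.

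The main theorem of Chakrabarti et al. (2025, Theorem 1) estimates the cost in $\tilde O(n^{r+1}/\varepsilon^2)$ bits. It stores a *flow sparsifier*, obtained from an $\ell_q$ subspace embedding of $A^\top$. The recent streaming embeddings of Wang et al. (2026) remove logarithmic overheads but keep the factor $n^{r+1}/\varepsilon^2$.

Less is known about lower bounds. Those of Chakrabarti et al. for the cost concern $p\in\{0,1,2\}$. The single-query subspace sketch bounds of Li et al. (2021) give $\tilde\Omega(n^{q/2})$ for $q>2$ and $\tilde\Omega(n/\varepsilon^2)$ for $q\notin2\mathbb Z$. Their larger bound for sketches that preserve all queries at once does not apply to a single cost.

### 1.1 Our Contributions

#### 1.1.1 Estimating the Cost

Our main algorithm uses less memory than the sparsifier. Define
$$\theta=\begin{cases}1,&q\le2,\\ 2-2\lfloor q/2\rfloor/q,&q>2.\end{cases}$$
Then $1\le\theta<\min\{3/2,\,1+2/q\}$.

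**Theorem 1.** *Let $p\in(1,\infty)$ and $\varepsilon\in(0,1/2]$. There is a column-arrival algorithm that, with probability at least $2/3$, estimates $\mathrm{cost}(A,b)$ within a factor $1+\varepsilon$ using*
$$\tilde O\big(n^{r+1}/\varepsilon^{\theta}+n^{r}/\varepsilon^{2}\big)\text{ bits.}$$

Up to logarithms, this saves a factor $\min\{n,\varepsilon^{\theta-2}\}\ge\min\{n,\varepsilon^{-1/2}\}$. The guarantee is for the given $b$, which may arrive last. Unlike the earlier sparsifier, our summary need not work for all $b$ simultaneously.

The algorithm uses $\tilde O(n^r/\varepsilon^\theta)$ sampled columns to find a nearly optimal dual vector, and a separate sketch to evaluate that vector. For $q<2$, the sample size $\tilde O(n/\varepsilon)$ is known from active regression (Musco et al., 2022; Chen et al., 2022), and Li et al. (2023) used it in a distributed setting. For $q>2$, the best earlier sample size we know of is $\tilde O(n^{q/2}/\varepsilon^{\min\{2,q-1\}})$ (Musco et al., 2022; Woodruff & Yasuda, 2023). We improve it for every $q>2$ by controlling the Hessian at the unknown optimum through tensor powers of the columns.

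We next show that the exponent of $n$ is optimal. In the next two theorems, $c,C>0$ depend only on $p$, the dimension $n$ is large, $\varepsilon\ge2^{-n^c}$, and the hard streams have $d=\mathrm{poly}(n/\varepsilon)$.

**Theorem 2.** *Let $p\in(1,2)$ and $\varepsilon\le(\log n)^{-C}$. Estimating the cost within a factor $1+\varepsilon$ with probability $2/3$ requires $\tilde\Omega(n^{q/2+1}/\varepsilon)$ bits if $q\notin2\mathbb Z$, and $\tilde\Omega(n^{q/2+1})$ bits if $q\in2\mathbb Z$.*

For $p>2$ our bounds match in both parameters.

**Theorem 3.** *Let $\varepsilon\le1/2$. The same task requires $\tilde\Omega(n^2/\varepsilon+n/\varepsilon^2)$ bits for $p\in(2,\infty)$, and $\tilde\Omega(n^2/\varepsilon^2)$ bits for $p=\infty$.*

The difficulty in these lower bounds is that the output is one number. We show that columns arriving late can make this number depend on high-order parities of a gradient hidden in the early columns. Estimating it then takes as much memory as storing all the hidden gradients.

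| Range of $p$ | Chakrabarti et al. | Theorem 1 | Theorems 2 and 3 |
|---|---|---|---|
| $(1,2)$, $q\notin2\mathbb Z$ | $\tilde O(n^{q/2+1}/\varepsilon^2)$ | $\tilde O(n^{q/2+1}/\varepsilon^\theta+n^{q/2}/\varepsilon^2)$ | $\tilde\Omega(n^{q/2+1}/\varepsilon)$ |
| $(1,2)$, $q\in2\mathbb Z$ | $\tilde O(n^{q/2+1}/\varepsilon^2)$ | $\tilde O(n^{q/2+1}/\varepsilon+n^{q/2}/\varepsilon^2)$ | $\tilde\Omega(n^{q/2+1})$ |
| $(2,\infty)$ | $\tilde O(n^2/\varepsilon^2)$ | $\tilde O(n^2/\varepsilon+n/\varepsilon^2)$ | $\tilde\Omega(n^2/\varepsilon+n/\varepsilon^2)$ |
| $\infty$ | $\tilde O(n^2/\varepsilon^2)$ | not applicable | $\tilde\Omega(n^2/\varepsilon^2)$ |

Table 1: Bits of space for estimating the cost.

#### 1.1.2 Outputting a Solution

For producing a feasible $x$ with $\|x\|_p\le\beta\cdot\mathrm{cost}(A,b)$, Chakrabarti et al. proved a lower bound of $\tilde\Omega(d/\beta^{2q})$ and an upper bound of $\mathrm{poly}(n)\cdot\tilde O(d/\beta^q)$. Their Question 1.4 asks whether the former can be attained.

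**Theorem 4.** *Let $p\in(1,\infty]$ and $\beta\ge1$. Outputting a $\beta$-approximate solution of (1) with probability $2/3$ requires $\Omega(d/\beta^{\max\{2,q\}})-1$ bits, even for $n=1$. For $p\ge2$, it can be done with $\tilde O(n^2(1+d/\beta^2))$ bits.*

Thus the answer is yes for $p=\infty$ and no for every finite $p$. For $p\le2$, their upper bound already has the correct exponent of $\beta$.

### 1.2 Open Questions

We do not determine the dependence on $\varepsilon$ for $p<2$, and Theorem 2 does not cover constant $\varepsilon$.

**Question 1.2.** *For $1<p<2$, what is the smallest exponent that can replace $\theta$ in Theorem 1?*

**Question 1.3.** *For $1<p<2$, does a constant-factor estimate require $\tilde\Omega(n^{q/2+1})$ bits?*

## 2 Cost Estimation via Sampling and Sketching

We use two standard facts. By duality (Chakrabarti et al., 2025, Lemma 2.1), every feasible $b\ne0$ satisfies
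$$1/\mathrm{cost}(A,b)=\min_{\langle b,y\rangle=1}\|A^\top y\|_q.\tag2$$
Write $u^{\langle a\rangle}=\mathrm{sign}(u)|u|^a$. For $q>1$ and real $u,v$, not both zero (see Adil et al., 2019),
$$|u+v|^q-|u|^q-q\,u^{\langle q-1\rangle}v\ \asymp\ (|u|+|v|)^{q-2}v^2.\tag3$$

We store $AA^\top$ exactly. This detects infeasibility and solves the case $p=2$, so assume $q\neq2$ and that $b\ne0$ is feasible. Restrict $y$ to the column space of $A$, where $\|y\|:=\|A^\top y\|_q$ is a norm, and put $f(y)=\|y\|^q$.

### 2.1 Online Sampling Probabilities

Positive numbers $w_j$ are *one-sided Lewis weights* if $a_j^\top(\sum_iw_i^{1-2/q}a_ia_i^\top)^+a_j\le w_j^{2/q}$ for all $j$. A *sample* keeps each column $j$ independently with probability $\pi_j$ and defines
$$\tilde f(y)=\sum_{j\text{ kept}}|\langle a_j,y\rangle|^q/\pi_j.$$
Call the sample *good* if $f/2\le\tilde f\le2f$ everywhere.

**Fact 2.1** (Woodruff & Yasuda, 2022, Lemma 2.10; 2023, Theorems 5.2 and A.2). *Let $w$ be one-sided Lewis weights with $\sum_jw_j\le W$, and set $s_j=W^{r-1}w_j$. Then $|\langle a_j,y\rangle|^q\le s_jf(y)$ for all $j,y$. If $\pi_j\ge\min\{1,s_j\,\mathrm{polylog}(d/\delta)\}$, a sample is good with probability at least $1-\delta$.*

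Appendix A proves the next lemma by the determinant argument of Cohen et al. (2016) and Woodruff & Yasuda (2022).

**Lemma 2.2.** *Using $\tilde O(n^{r+1})$ bits, one can assign to each column on arrival a one-sided Lewis weight $w_j\in[1/d,1]$, with $\sum_jw_j\le W=O(n\log d)$.*

*If $q>2$, put $m=\lfloor q/2\rfloor$ and $\mu_j=w_j/W$. In the same space one can also assign numbers $\tau_j$ that, with probability $0.99$, have sum $\tilde O(n^m)$ and upper bound the leverage scores of the vectors $\mu_j^{1/2-m/q}a_j^{\otimes m}$.*

We condition on this event. Choose the parameters as follows, with $C_0$ a large constant.

- For $q<2$, let $T=\lceil1/\varepsilon\rceil$.
- For $q>2$, let $\eta=\varepsilon/(C_0\log 2n)$ and $T=\lceil\eta^{-\theta}\rceil$.

Take $\pi_j$ from Fact 2.1 with $\delta=\varepsilon^2/(100T)$. For $q>2$, increase it if necessary so that
$$\pi_j\ge\min\{1,W^{q/2-m}\tau_j\}.\tag4$$
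Round $\pi_j$ up to a power of two. Then $\sum_j\pi_j=\tilde O(n^r)$.

### 2.2 Finding a Nearly Optimal Dual Vector

Draw $T$ independent samples $f_1,\dots,f_T$, and let $\hat f$ be their average. Let $y^*$ and $\hat y$ minimize $f$ and $\hat f$, respectively, on the hyperplane $\langle b,y\rangle=1$. Scale $b$ so that $f(y^*)=1$.

**Lemma 2.3.** *With probability at least $0.9$, we have $f(\hat y)\le1+O(\varepsilon)$.*

*Proof for $q>2$.* All samples are good with probability $0.99$. Write $x_j=\langle a_j,y^*\rangle$ and $z_j=\langle a_j,z\rangle$, and set $\rho_j=|x_j|\mu_j^{-1/q}$ and $\tilde z_j=z_j\mu_j^{-1/q}$. Fact 2.1 gives $\rho_j\le\sqrt W$. Define the quadratic forms
$$H(z)=\sum_j|x_j|^{q-2}z_j^2=\sum_j\mu_j\rho_j^{q-2}\tilde z_j^2,\qquad H_0(z)=\eta^{1-2/q}\sum_j\mu_j\tilde z_j^2,\qquad Q=H+H_0.$$
The form $Q$ is positive definite on the column space. Since $\sum_j\mu_j\le1$, the inequalities of Hölder and Young give
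$$H_0(z)\le\eta^{1-2/q}\|z\|^2\le\eta+\|z\|^q.\tag5$$

*One column contributes little to $Q$.* Splitting at $\rho=\eta^{1/q}$ shows that $\rho^{2m-2}\le\eta^{2m/q-1}(\rho^{q-2}+\eta^{1-2/q})$ for all $\rho\ge0$. Apply the leverage score bound to the test vector $(y^*)^{\otimes(m-1)}\otimes z$ to get
$$\mu_j\rho_j^{2m-2}\tilde z_j^2\le\tau_j\sum_i\mu_i\rho_i^{2m-2}\tilde z_i^2\le\tau_j\,\eta^{2m/q-1}Q(z).$$
Multiply by $\rho_j^{q-2m}\le W^{q/2-m}$, and use (4) and $T\ge\eta^{2m/q-2}$. Whenever $\pi_j<1$, we obtain
$$\frac{|x_j|^{q-2}z_j^2}{T\pi_j}\le\eta\,Q(z)\qquad\text{for all }z.\tag6$$

*The Hessian and the gradient concentrate.* Write $\hat f(y)=\sum_j\xi_j|\langle a_j,y\rangle|^q$ and $\hat H(z)=\sum_j\xi_j|x_j|^{q-2}z_j^2$. The form $\hat H+H_0$ has mean $Q$. By (6), it is a fixed positive semidefinite form plus independent positive semidefinite terms, each at most $\eta Q$. The matrix Chernoff bound (Tropp, 2012) gives $\hat H+H_0\succeq Q/2$, except with probability $ne^{-1/(8\eta)}\le0.01$.

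Next let $e=\nabla\hat f(y^*)-\nabla f(y^*)=q\sum_j(\xi_j-1)x_j^{\langle q-1\rangle}a_j$. By independence and (6),
$$\mathbf E\,e^\top Q^{-1}e\le q^2\sum_{j:\pi_j<1}|x_j|^q\cdot\frac{|x_j|^{q-2}a_j^\top Q^{-1}a_j}{T\pi_j}\le q^2\eta.$$
Thus, with probability $0.95$, we have $|\langle e,z\rangle|\lesssim\sqrt{\eta Q(z)}$ for all $z$.

*Conclusion.* Take $z=\hat y-y^*$. Optimality gives $\langle\nabla f(y^*),z\rangle=0$ and $\hat f(\hat y)\le\hat f(y^*)$. Apply (3) to $\hat f$ and use $\hat f\ge f/2$ to get
$$\hat H(z)+\|z\|^q\lesssim|\langle e,z\rangle|\lesssim\sqrt{\eta Q(z)}.$$
By (5), $Q(z)\le2\hat H(z)+2H_0(z)\lesssim\sqrt{\eta Q(z)}+\eta$. Hence $Q(z)\lesssim\eta$, and then $\|z\|^q\lesssim\eta$. Applying (3) to $f$ gives $f(\hat y)-1\lesssim H(z)+\|z\|^q\lesssim\eta$. $\square$

*Proof for $q<2$.* We use the stability method of Bousquet & Elisseeff (2002). Condition on all samples being good, which has probability at least $0.99$. The samples remain independent, with a common mean $\bar f$. Before conditioning, Fact 2.1 gives $\mathrm{Var}\,f_1(y)\le f(y)^2$. By Cauchy–Schwarz, $\bar f=(1\pm O(\sqrt\delta))f=(1\pm O(\varepsilon))f$.

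Replace $f_1$ by an independent good sample $f_1'$, obtaining $\hat f'$ and its minimizer $\hat y'$. Both minimizers lie in $\{f\le4\}$, where every good sample is $O(1)$-Lipschitz in $\|\cdot\|$. For any vectors $u,v$, Hölder's inequality gives
$$\|v\|_q^2\le(\|u\|_q+\|v\|_q)^{2-q}\sum_j(|u_j|+|v_j|)^{q-2}v_j^2.$$
Combining this with (3) and the optimality of $\hat y$ and $\hat y'$,
$$\|\hat y'-\hat y\|^2\lesssim\hat f(\hat y')-\hat f(\hat y)\le\frac{(f_1-f_1')(\hat y')-(f_1-f_1')(\hat y)}T\lesssim\frac{\|\hat y'-\hat y\|}T.$$
So $\|\hat y'-\hat y\|\lesssim\varepsilon$. The vector $\hat y'$ is independent of $f_1$ and has the law of $\hat y$. By symmetry among the samples,
$$\mathbf E\bar f(\hat y)=\mathbf Ef_1(\hat y')\le\mathbf Ef_1(\hat y)+O(\varepsilon)=\mathbf E\hat f(\hat y)+O(\varepsilon)\le\bar f(y^*)+O(\varepsilon).$$
Now apply Markov's inequality to $f(\hat y)-1\ge0$. $\square$

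### 2.3 Evaluating One Dual Vector

For $q>2$, the next lemma combines exponential scaling (Andoni, 2017) with multilevel Monte Carlo (Giles, 2008). Woodruff et al. (2026) use a similar telescoping sum for distributed norm estimation.

**Lemma 2.4.** *Given the $s_j$ online, one can maintain $\tilde O(n^r/\varepsilon^2)$ bits that estimate $\|y\|$ within a factor $1\pm O(\varepsilon)$ with probability $0.9$, for any fixed $y$.*

*Proof.* For $q<2$, store $O(\varepsilon^{-2})$ vectors $\sum_jg_ja_j$ with independent $q$-stable coefficients $g_j$. Take their inner products with $y$ and use the median estimator of Indyk (2006).

For $q>2$, let $x=A^\top y$ and normalize so that $\|x\|_q=1$. Let $E_j$ be independent standard exponentials, and set
$$L=1+\ln(1/\varepsilon),\qquad g_j=E_j^{-1/q}\mathbf 1[E_j\le Ls_j],\qquad Z=\max_jg_j|x_j|.$$
Without the indicators, the maximum would have the law of $E_1^{-1/q}$, which has mean $\Gamma(1-1/q)$ and finite variance. Since $|x_j|^q\le s_j$, the indicators change the maximum only when it is below $L^{-1/q}$, an event of probability $e^{-L}$. Hence $\mathbf EZ=\Gamma(1-1/q)\pm\varepsilon$ and $\mathbf EZ^2=O(1)$. By Hölder's inequality,
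$$\mathbf E\sum_jg_j^2x_j^2\lesssim\sum_jx_j^2(Ls_j)^{1-2/q}\le(LW^{q/2})^{1-2/q}=:V=\tilde O(n^{q/2-1}).$$

CountSketch with $R$ buckets and $O(\log(d/\varepsilon))$ repetitions estimates every coordinate of a vector $v$ within $O(\|v\|_2/\sqrt R)$, with failure probability $1/\mathrm{poly}(d/\varepsilon)$ (Charikar et al., 2002). Apply it to $(g_jx_j)_j$ with $R=\lceil4^lV\rceil$, and let $Z_l$ be the largest absolute estimate. For the analysis, redefine $Z_l=Z$ when the sketch fails. With high probability this changes none of the copies used below. Then $\mathbf E(Z_l-Z)^2\lesssim4^{-l}$.

Let $Z_{-1}=0$ and $l_0=\lceil\log_2(1/\varepsilon)\rceil$. For each $0\le l\le l_0$, average $\lceil(l_0+1)4^{-l}\varepsilon^{-2}\rceil$ independent copies of $Z_l-Z_{l-1}$, using the same $g$ for the two terms of a copy. The sum of these averages has mean $\mathbf EZ_{l_0}=\Gamma(1-1/q)\pm O(\varepsilon)$ and variance $O(\varepsilon^2)$. Divide it by $\Gamma(1-1/q)$. There are $\tilde O(V/\varepsilon^2)$ buckets in all, and for each we store the corresponding vector $\sum\pm g_ja_j\in\mathbb R^n$.

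In both cases, $g_j$ is discarded after column $j$ is processed. With high probability all $|g_j|$ are at most $\mathrm{poly}(d/\varepsilon)$. Rounding them to multiples of $1/\mathrm{poly}(d/\varepsilon)$ changes the estimate by at most $\varepsilon\|y\|$. $\square$

*Proof of Theorem 1.* Maintain the $T$ samples and, independently, the sketch of Lemma 2.4. Abort if the samples exceed $100$ times the bound $\tilde O(n^r/\varepsilon^\theta)$ on their expected size. Each stored column takes $\tilde O(n)$ bits. At the end, compute $\hat y$ and output the reciprocal of the estimate of $\|\hat y\|$. Equation (2) and Lemmas 2.2–2.4 give the theorem after rescaling $\varepsilon$. $\square$

## 3 Outputting a Solution via Signed Block Sums

*Proof of the upper bound in Theorem 4.* If $\beta<2$, store $A$. Otherwise divide the columns into $\lceil d/k\rceil$ blocks of size at most $k=\lfloor\beta^2/4\rfloor$. For each block $A_i$, let $S_i$ have $O(n+\log d)$ independent columns, each a vector of 4-wise independent signs. Store $A_iS_i$ and the seeds. This takes $\tilde O(n^2)$ bits per block.

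For $v$ in the row space of $A_i$, the Paley–Zygmund inequality shows that a column $s$ of $S_i$ satisfies $|\langle s,v\rangle|\ge\|v\|_2/2$ with probability at least $3/16$. These events are unions of two halfspaces in at most $n$ dimensions, so they have VC dimension $O(n)$. By the $\varepsilon$-net theorem (Haussler & Welzl, 1987), with probability $0.9$,
$$\|A_i^\top y\|_2\le2\|S_i^\top A_i^\top y\|_\infty\qquad\text{for all }i,y.$$
Let $x_i$ be block $i$ of an optimal solution. Comparing support functions, we get $A_ix_i=A_iS_ic_i$ for some $c_i$ with $\|c_i\|_1\le2\|x_i\|_2$. Therefore
$$\|S_ic_i\|_p\le k^{1/p}\|c_i\|_1\le2\sqrt k\,\|x_i\|_p\le\beta\|x_i\|_p.$$
The algorithm outputs the feasible vector of the form $(S_ic_i)_i$ with least norm, which the stored data determine. $\square$

## 4 Lower Bounds

Until the last step of the proof of Theorem 3, assume $2^{-n^c}\le\varepsilon\le(\log n)^{-C}$. Set
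$$t=2\lceil2\log_2(n/\varepsilon)\rceil,\qquad N=\lfloor n/(2t)\rfloor,\qquad\ell=\lfloor N/(8t)\rfloor.$$
We take $c$ small and $C$ large. Then the fixed powers of $t$ used below are negligible compared with $1/\varepsilon$ and with the fixed positive powers of $N$ that occur. Write $\chi_I(x)=\prod_{i\in I}x_i$.

### 4.1 Preliminaries

The first lemma lets Bob optimize over Alice's objective.

**Lemma 4.1.** *Suppose Alice holds $F(\xi)=\sum_j|\langle a_j,\xi\rangle|^q$. Suppose Bob holds an affine map $\zeta\mapsto\xi_0+L\zeta$ and a function $\Psi(\zeta)=\sum_{h,i}|\alpha_{hi}+\beta_{hi}\zeta_h|^q$. Assume that $\dim\xi+\dim\zeta<n$, that all coefficients and numbers of terms are at most $\mathrm{poly}(n/\varepsilon)$, and that $\max_i|\beta_{hi}|\ge1/\mathrm{poly}(n/\varepsilon)$ for each $h$. Let*
$$V=\min_\zeta F(\xi_0+L\zeta)+\Psi(\zeta).$$
*A $B$-bit algorithm for $(1+\varepsilon)$-approximating the cost gives a $B$-bit one-way protocol that estimates $1+V$ within a factor $e^{O(\varepsilon)}$ with probability $2/3$.*

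*Proof.* View columns as linear forms in $(\xi,\zeta,\tau)$, where $\tau$ is a scalar. Alice streams her forms and sends the memory state. Bob streams the form $\tau$, the forms $\alpha_{hi}\tau+\beta_{hi}\zeta_h$, and the coordinates of $\Lambda(\xi-\tau\xi_0-L\zeta)$. He then streams $b=e_\tau$.

By (2), $\mathrm{cost}^{-q}$ is the least sum of $q$-th powers of the absolute values of these forms at $\tau=1$. This is at most $1+V$. Conversely, replacing $\xi$ by $\xi_0+L\zeta$ increases the $\ell_q$ norm of the forms by a factor at most $1+\mathrm{poly}(n/\varepsilon)/\Lambda$. Choose $\Lambda=\mathrm{poly}(n/\varepsilon)$ to make this at most $1+\varepsilon$.

The variables $\tau$, $\zeta$ and $\xi$ are, in turn, bounded by $\mathrm{poly}(n/\varepsilon)$ times that norm. So rounding coefficients to multiples of $1/\mathrm{poly}(n/\varepsilon)$ changes the norm by a factor $1\pm\varepsilon$. Finally, clear denominators and pad with zero rows and columns. $\square$

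We reduce from an indexed form of Boolean hidden hypermatching. Its proof follows Gavinsky et al. (2007) and Verbin & Yu (2011).

**Lemma 4.2.** *Alice holds independent uniform $s_1,\dots,s_M\in\{\pm1\}^N$. Bob holds a uniform index $i$, uniformly random disjoint $t$-sets $T_1,\dots,T_\ell\subseteq[N]$, and the signs $\omega\chi_{T_h}(s_i)$ for $h\le\ell$, where $\omega$ is a uniform sign. Guessing $\omega$ with probability $0.6$ requires a one-way message of more than $MN/100$ bits.*

*Proof.* Fix a deterministic message of at most $MN/100$ bits. Let $\varphi$ be the density of $s_i$, relative to the uniform distribution, given $i$ and the message. Independence of the strings gives $\mathbf E\log_2\varphi(s_i)\le N/100$. The negative part of $\log_2\varphi(s_i)$ has mean at most $1$. By Markov's inequality, the truncation $g=\varphi\cdot\mathbf 1[\varphi\le2^{N/8}]$ loses expected mass at most $0.08+o(1)$.

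For $0<\rho\le1$, hypercontractivity gives $\sum_T\rho^{|T|}\hat g(T)^2\le\|g\|_{1+\rho}^2\le2^{\rho N/4}$. Taking $\rho=8j/N$ for $1\le j\le N/8$ yields
$$\sum_{|T|=j}\hat g(T)^2\le\Big(\frac N{2j}\Big)^j\le2^{-j}\binom Nj.$$
For $J\subseteq[\ell]$, the set $T_J=\bigcup_{h\in J}T_h$ is uniform of size $t|J|$. Hence
$$\mathbf E\sum_{J\ne\emptyset}\hat g(T_J)^2\le(1+2^{-t})^\ell-1=o(1).$$
Fix $i$, the message and the sets. By Parseval's identity, the laws of Bob's signs under $\omega=\pm1$ differ in total variation by at most the lost mass plus $(\sum_{J\ne\emptyset}\hat g(T_J)^2)^{1/2}$. So Bob succeeds with probability at most $0.54+o(1)$. $\square$

The next two lemmas supply parity coefficients, and are proved in Appendix B. Using the Fourier coefficients of powers goes back to Li et al. (2021). Detecting hypermatching parities through a sum of gadget values appears in Li & Woodruff (2016).

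**Lemma 4.3.** *Let $\sigma$ and $\chi$ be the sum and the product of $k$ independent uniform signs.*

1. *If $k\ge2$ is even and $a\in[1,2)$ is fixed, then $|\mathbf E\,\chi|\sigma|^a|\gtrsim k^{-1/2}$.*
2. *If $k\ge q$ is odd and $q\notin2\mathbb Z$, then $|\mathbf E\,\chi\sigma^{\langle q-1\rangle}|\gtrsim k^{-1/2}$.*

**Lemma 4.4.** *Let $q\ne2$. There is a function $\Phi(\zeta)=\sum_{i\le3}|\alpha_i+\beta_i\zeta|^q$, with coefficients at most $t^{O(1)}$ and $\max_i|\beta_i|\ge t^{-O(1)}$, with the following properties. For $|u|\le2t$, the minimum $G(u)=\min_\zeta(\Phi(\zeta)+u\zeta)$ is attained at some $|\zeta|\le2t$. If $\sigma,\chi$ are the sum and product of $t$ uniform signs, then $|\mathbf E\,\chi G(\sigma)|\ge t^{-4}$.*

In particular, $G$ is $2t$-Lipschitz on $[-2t,2t]$.

### 4.2 Lower Bounds for the Cost

**Lemma 4.5.** *Estimating the cost requires $\tilde\Omega(n^2/\varepsilon^2)$ bits for $q=1$ and $\tilde\Omega(n^2/\varepsilon)$ bits for $1<q<2$. For $q>2$, the bounds of Theorem 2 hold.*

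*Proof.* Let $k\le t/2$ be an odd integer to be chosen, and let $K=\binom{2k}k$. We will have $K\ge N$ if $q<2$, $k\ge q$ if $q\notin2\mathbb Z$, and $k=1$ if $q\in2\mathbb Z$.

Put $\mu=t/\sqrt N$. Let $P=1$ for $q<2$ and $P=\lfloor\mu^{-q}\rfloor$ for $q>2$. Fix unit vectors $v_1,\dots,v_P\in\mathbb R^N$ with pairwise inner products at most $\mu$ in absolute value. Normalized random sign vectors have this property by Hoeffding's inequality.

We solve the problem of Lemma 4.2 with $M=PK$. Index the strings as $s_{a,I}$, where $a\in[P]$ and $I$ is a $k$-subset of $[2k]$.

*Alice stores her strings as gradients.* With $\sigma,\chi$ formed from $k$ signs, let $\kappa=1/(qt\,\mathbf E\,\chi\sigma^{\langle q-1\rangle})$. Then $|\kappa|\le1$, by Lemma 4.3, or directly if $k=1$. For $x\in\{\pm1\}^{2k}$, $y\in\mathbb R^{2kN}$ and $z\in\mathbb R^N$, define
$$u_{a,x}=\frac\kappa{\sqrt K}\sum_I\chi_I(x)s_{a,I},\qquad F(y,z)=\sum_{a\le P}\mathbf E_x\big|\langle v_a\otimes x,y\rangle+\langle u_{a,x},z\rangle\big|^q.$$

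Let Bob's index be $(a,I)$. Put $s=s_{a,I}$, $y=v_a\otimes\mathbf 1_I$, $\rho_{a'}=\langle v_{a'},v_a\rangle$ and $\sigma_I(x)=\sum_{i\in I}x_i$. Then $\langle v_{a'}\otimes x,y\rangle=\rho_{a'}\sigma_I(x)$, and $|\sigma_I|\ge1$ because $k$ is odd. Bob knows the value $F_0=F(y,0)\le2t^q$.

A function of $\sigma_I$ is orthogonal to $\chi_{I'}$ for every other $k$-set $I'$. Therefore
$$\nabla_zF(y,0)=\gamma(s+e),\qquad\gamma=\frac1{t\sqrt K},\qquad e=\sum_{a'\ne a}\rho_{a'}^{\langle q-1\rangle}s_{a',I}.$$
For $q<2$ we have $e=0$. For $q>2$, each coordinate of $e$ is a Rademacher sum of variance at most $P\mu^{2q-2}\le\mu^{q-2}$. So with probability $1-o(1)$, we have $\|e\|_\infty\le t\mu^{q/2-1}=o(t^{-6})$.

*Bob tests the parities.* Let $w_h\in\mathbb R^N$ be the indicator of $T_h$, with its first nonzero entry replaced by $\omega\chi_{T_h}(s)$. Given $\omega$, the numbers $\sigma_h=\langle s,w_h\rangle$ are independent. Each is a sum of $t$ uniform signs conditioned to have product $\omega$. By Chebyshev's inequality, with probability $1-o(1)$,
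$$\sum_hG(\sigma_h)=\ell\big(G_0+\omega G_1+o(t^{-4})\big).\tag7$$
Here $G_0=\mathbf E\,G(\sigma)$ and $G_1=\mathbf E\,\chi G(\sigma)$ are taken over $t$ signs, so $|G_1|\ge t^{-4}$.

For a step size $\delta>0$, the players use Lemma 4.1 to estimate
$$V=\min_{\zeta\in\mathbb R^\ell}\ F\Big(y,\delta\sum_h\zeta_hw_h\Big)+\gamma\delta\sum_h\Phi(\zeta_h).$$
There are at most $(t+2)N<n$ variables. Let $R(z)=F(y,z)-F_0-\gamma\langle s+e,z\rangle$, which is nonnegative by convexity. Let $\zeta_h^\circ\in[-2t,2t]$ attain $G(\sigma_h)$, and put $z^\circ=\delta\sum_h\zeta_h^\circ w_h$. Dropping $R$ bounds $V$ from below, and substituting $\zeta^\circ$ bounds it from above. Since $|\langle e,w_h\rangle|\le t\|e\|_\infty$, we get
$$\Big|V-F_0-\gamma\delta\sum_hG(\sigma_h)\Big|\le2t^2\|e\|_\infty\gamma\delta\ell+R(z^\circ).\tag8$$
Put $\Delta=\delta N/\sqrt K$. By (7), the contribution of $\omega$ to $V$ has magnitude $\gamma\delta\ell|G_1|\gtrsim\Delta t^{-6}$. The first error term in (8) is $o(\Delta t^{-6})$. We now choose $\delta$ so that the second is as well.

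*The remainder is small.* Let $\nu=\delta\sqrt N$ and $g_{a',x}=\langle u_{a',x},z^\circ\rangle$. The vector $z^\circ$ has entries at most $2t\delta$, and it depends only on $s$ and Bob's input. Condition on these. Then $g_{a',x}$ is a Rademacher sum of variance at most $(2t\nu)^2$, plus a constant of magnitude at most $2t\Delta$ when $a'=a$.

- **Case $q=1$.** Take $\delta=t^{-3}N^{-1/2}$, so that $\Delta=t^{-3}\sqrt{N/K}\le\nu=t^{-3}$. By Hoeffding's inequality, all $|g_{a,x}|<1$, except with probability $2\cdot4^ke^{-t^2/2}=o(1)$. Then no term of $F$ changes sign, and $R(z^\circ)=0$.

- **Case $1<q<2$.** Take $\delta=t^{-9}K^{-1/2}$, so that $\Delta=t^{-9}N/K\le\nu$. By (3) and $|\sigma_I|\ge1$,
$$\mathbf ER(z^\circ)\lesssim\mathbf E\,g_{a,x}^2\lesssim t^2\nu^2=t^{-7}\Delta.$$

- **Case $q>2$.** Take $\delta N=t^{-q-7}K^{-1/2}$, so that $\Delta=t^{-q-7}/K$. Each of $\Delta$, $\nu$ and $\nu/\mu$ is at most $\delta N\le1$. Apply (3) and Khintchine's inequality, treating $a'=a$ separately. Using $P\le\mu^{-q}$,
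$$\mathbf ER(z^\circ)\lesssim t^q\big((\delta N)^2+P\mu^{q-2}\nu^2+P\nu^q\big)\lesssim t^q(\delta N)^2=t^{-7}\Delta.$$

In every case $R(z^\circ)=o(\Delta t^{-6})$ with probability $1-o(1)$.

*Choosing $k$.* Taking $\zeta=0$ and using $\gamma\delta\ell\le\Delta\le1$ shows that $1+V\le t^{C_1}$, for a constant $C_1$ depending only on $p$. Bob therefore learns $V$ within $O(\varepsilon t^{C_1})$. If $\Delta\ge\varepsilon t^{C_1+7}$, then (7) and (8) let him recover $\omega$ with probability $2/3-o(1)$.

For even $q$, the choice $k=1$ meets this condition. Otherwise take the largest odd $k$ that meets it. Increasing $k$ by two multiplies $K$ by less than $16$. So in the three cases $K$ is
$$\tilde\Theta(N/\varepsilon^2),\qquad\tilde\Theta(N/\varepsilon),\qquad\tilde\Theta(1/\varepsilon).$$
The requirements $K\ge N$ (for $q<2$) and $k\ge q$ hold because $C$ is large. Also $2^k\le K\le n/\varepsilon^2$, which gives $k\le t/2$. Lemma 4.2 now yields a lower bound of $\Omega(PKN)$ bits. Since $N=\tilde\Theta(n)$, and $P=\tilde\Theta(n^{q/2})$ for $q>2$, these are the claimed bounds. $\square$

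This proves Theorem 2.

*Proof of Theorem 3.* Two bounds remain. Both follow from INDEX, where recovering a random one of $M$ uniform bits with probability $0.6$ needs a message of $\Omega(M)$ bits.

First we prove $\tilde\Omega(n/\varepsilon^2)$ for $1<q<2$, following Li et al. (2021). Take the largest even $k$ with $K=\binom{2k}k\le\varepsilon^{-2}t^{-8}$. Alice holds $NK$ uniform signs $s_{a,I}$ and defines
$$F(y_1,\dots,y_N)=\sum_{a\le N}\mathbf E_{x\in\{\pm1\}^{2k}}\Big(1+\frac1{t\sqrt K}\sum_Is_{a,I}\chi_I(x)\Big)|\langle x,y_a\rangle|^q.$$
By Hoeffding's inequality, all weights lie in $[0,2]$ with probability $1-o(1)$. Using Lemma 4.1, Bob fixes $y_a=\mathbf 1_I$ and sets the other blocks to zero. The value is
$$\mathbf E|\sigma|^q+s_{a,I}\,\mathbf E[\chi|\sigma|^q]/(t\sqrt K).$$
By Lemma 4.3, the second term has magnitude $\Omega(\varepsilon t^{2.5})$. The estimation error is $O(\varepsilon t^2)$, so Bob recovers $s_{a,I}$. This gives $\Omega(NK)=\tilde\Omega(n/\varepsilon^2)$.

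Finally, for $(\log n)^{-C}<\varepsilon\le1/2$ it suffices to prove $\Omega(n^2)$. Alice holds a square binary matrix $X$ of order $\lfloor n/4\rfloor$ and sets $F(y,z)=\|n(z-Xy)\|_q^q$. To learn $X_{ij}$, Bob fixes $y=e_j$ and $z_i=0$. He sets $z_h=\zeta_h$ for $h\ne i$ and takes $\Psi=\sum_h|\zeta_h/n|^q$. Then $V\le1$ if $X_{ij}=0$, and $V\ge n^q$ otherwise. Lemma 4.1, whose proof holds for all $\varepsilon\le1/2$, distinguishes these cases. $\square$

### 4.3 Lower Bound for Outputting a Solution

*Proof of the lower bound in Theorem 4.* Let $A$ be a uniform row $a\in\{\pm1\}^d$, and let $b=d$. The cost is $d^{1/p}$. After its coins are fixed, a $B$-bit algorithm has at most $2^B$ possible outputs.

Put $p_0=\min\{p,2\}$. A valid output $x$ has $\sum_j|x_j|^{p_0}\le\beta^{p_0}d$. Since $\cosh u\le e^{|u|^{p_0}}$, each fixed such $x$ satisfies
$$\Pr[\langle a,x\rangle\ge d]\le\exp(-\lambda d+\lambda^{p_0}\beta^{p_0}d)=e^{-\lambda d/2},$$
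where $\lambda=(2\beta^{p_0})^{-1/(p_0-1)}\asymp\beta^{-\max\{2,q\}}$. Success with probability $2/3$ forces $2^Be^{-\lambda d/2}\ge2/3$. $\square$

## A Online Weights

*Proof of Lemma 2.2.* Let $g_1,\dots,g_d\in\mathbb Z^D$, with $D$ and all entries at most $\mathrm{poly}(d)$, and let $v_j\in[d^{-O(1)},d^{O(1)}]$. Put $M_j=\sum_{i\le j}v_ig_ig_i^\top$ and $\lambda_j=g_j^\top M_{j-1}^+g_j$, with $\lambda_j=\infty$ if $g_j$ is outside the range of $M_{j-1}$. We claim that
$$\sum_j\min\{1,v_j\lambda_j\}=O(D\log d).\tag9$$
Track the product of the nonzero eigenvalues of $M_j$. A step that preserves the rank multiplies it by $1+v_j\lambda_j$. Each of the at most $D$ other steps multiplies it by $v_j\,\mathrm{dist}(g_j,\mathrm{range}\,M_{j-1})^2$. The product of these squared distances is the Gram determinant of independent integer vectors, so it is at least $1$. The final product of eigenvalues is $d^{O(D)}$. Taking logarithms proves (9).

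For the Lewis weights, take $g_j=a_j$ and $v_j=w_j^{1-2/q}$. Choose $w_j$ as the least number that is at least $\min\{1,\max\{1/d,\lambda_j^{q/2}\}\}$ and makes $v_j$ an integer power of two. Then $w_j\le1$, and $M_j$ can be stored exactly in $\tilde O(n^2)$ bits.

If $w_j<1$, then $a_j^\top M_d^+a_j\le\lambda_j\le w_j^{2/q}$. If $w_j=1$, the one-sided condition follows from $M_d\succeq a_ja_j^\top$. Also $w_j\lesssim1/d+\min\{1,v_j\lambda_j\}$, so (9) bounds the sum of the weights.

For the $\tau_j$, take $g_j=a_j^{\otimes m}$ and $v_j=\mu_j^{1-2m/q}$. Merge-and-reduce with leverage score sampling (see Braverman et al., 2020) maintains a reweighted subset of $\tilde O(n^m)$ vectors. With probability $0.99$, its Gram matrix satisfies $M_j/2\preceq\tilde M_j\preceq2M_j$ for all $j$. We store each vector as $a_j$ together with its weights, for a total of $\tilde O(n^{m+1})$ bits.

Set $\tau_j=\min\{1,2v_jg_j^\top\tilde M_{j-1}^+g_j\}$, or $\tau_j=1$ if $g_j$ is outside the range. This lies between $\min\{1,v_j\lambda_j\}$ and four times that value. It therefore bounds the leverage score, and (9) bounds the sum. $\square$

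## B Parity Coefficients

*Proof of Lemma 4.3.* Independence gives $\mathbf E\,\chi e^{iu\sigma}=(i\sin u)^k$. Also $\sin^ku\gtrsim1$ on an interval of length $\Omega(k^{-1/2})$ around $\pi/2$.

For part 1, use $|\sigma|^a=c_a\int_0^\infty(1-\cos u\sigma)u^{-1-a}\,du$, where $c_a>0$. It gives
$$|\mathbf E\,\chi|\sigma|^a|=c_a\int_0^\infty u^{-1-a}\sin^ku\,du\gtrsim k^{-1/2}.$$

For part 2, let $S$ be the sum of the Taylor terms of $\sin$ of degree less than $q-1$. Since $q\notin2\mathbb Z$, the improper integral $J=\int_0^\infty(\sin u-S(u))u^{-q}\,du$ converges. For $q<2$ we have $S=0$, and pairing consecutive half-periods shows that $J>0$. For $q>2$ the Taylor remainder has a fixed sign on $(0,\infty)$, so again $J\ne0$. Scaling gives
$$J\sigma^{\langle q-1\rangle}=\int_0^\infty(\sin u\sigma-S(u\sigma))u^{-q}\,du.$$
The character $\chi$ is orthogonal to polynomials of degree less than $k$. Pairing half-periods once more,
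$$|J\,\mathbf E\,\chi\sigma^{\langle q-1\rangle}|=\int_0^\infty u^{-q}\sin^ku\,du\ge\int_0^\pi\big(u^{-q}-(u+\pi)^{-q}\big)\sin^ku\,du\gtrsim k^{-1/2}.\qquad\square$$

*Proof of Lemma 4.4.* For $q=1$, take $\Phi(\zeta)=t|1+\zeta|+t|1-\zeta|$. Then $G(u)=2t-|u|$, attained at $\zeta=1$ or $\zeta=-1$. For $q>2$, take $\Phi(\zeta)=|\zeta|^q/q$. Then $G(u)=-|u|^p/p$, attained at $|\zeta|=|u|^{p-1}\le2t$. In both cases, Lemma 4.3 gives a parity coefficient of magnitude $\Omega(t^{-1/2})$.

For $1<q<2$, put $L=t^4$ and
$$\Phi_0(\zeta)=\frac{L^{2-q}}{2q(q-1)}\big(|L+\zeta|^q+|L-\zeta|^q\big),\qquad\Phi(\zeta)=\Phi_0(\zeta)+t^{-3}|\zeta|^q.$$
On $[-2t,2t]$ we have $1\le\Phi_0''(\zeta)\le1+O(\zeta^2/L^2)$. Since $\Phi$ is even and convex with $\Phi'(2t)\ge2t$, the minimizer lies in this interval. There, $\Phi_0(\zeta)=\Phi_0(0)+\zeta^2/2+O(t^{-4})$, and $t^{-3}|\zeta|^q$ is $O(t^{-2})$-Lipschitz. Completing the square gives
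$$G(u)=\Phi_0(0)-u^2/2+t^{-3}|u|^q+O(t^{-4}).$$
At $u=\sigma$, the first two terms are orthogonal to $\chi$. By Lemma 4.3, $|\mathbf E\,\chi G(\sigma)|\ge\Omega(t^{-3.5})-O(t^{-4})\ge t^{-4}$ for large $t$. $\square$
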